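# Bandits with adversarial scaling and few switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with adversarial scaling, arm $a$ has mean reward $q^t\theta(a)$ in round $t$, where the sequence $q^t$ is hidden. Lykouris, Mirrokni, and Paes Leme observed that regret can be bounded in terms of the total scaling $Q=\sum_t q^t$ instead of the horizon $T$, using algorithms that redraw their arm in every round. We determine what remains of this guarantee when switching is limited. For an oblivious adversary and $k$ arms with qualities within a factor of two, the minimax regret with $Q$ switches is
$$\Theta\Big(\min\Big\{Q,\sqrt{kQ\log^* T}\Big\}\Big)$$
for all large $T$ and all $2\le Q\le T/\log T$. The iterated logarithm also multiplies the gap-dependent regret, and removing it takes polynomially many switches per click. The upper bound is attained by an algorithm that changes its arm only after a reward.

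## 1 Introduction

An advertising platform wants to show the ad that attracts the most clicks, but the willingness of users to click changes over time. Lykouris, Mirrokni, and Paes Leme [LMP20] model this by *adversarial scaling*: the mean reward of an ad is its fixed quality $\theta(a)$ times a hidden factor $q^t$ shared by all ads. They prove that two algorithms, AAEAS and BROAD, have regret logarithmic in $T$. They also remark that $\log T$ can be improved to $\log Q$, for AAEAS provided that a bound on $Q$ is known. Rounds in which nobody clicks are then free.

This robustness relies on constant randomization. Both algorithms draw a new arm in every round, so that all arms face the same scaling. During a long cold start they switch arms $\Omega(T)$ times without seeing a click. Stochastic bandits, in contrast, can be learned with very few switches.

It is not clear that a learner who switches only after clicks can learn anything. Each attempt ends with exactly one click, however good the arm is. The only evidence is the waiting time, which the adversary can stretch at will. This raises the question:

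> *How robust to adversarial scaling can an algorithm be if it switches about once per click?*

**Our contribution.** We show that such an algorithm can learn, and that it behaves as if it received one sample per $\Theta(\log^*T)$ clicks.

On the negative side, every algorithm with at most $S$ expected switches has worst-case regret
$$\Omega\Big(\min\big\{Q,\sqrt{kQ\ell}\big\}\Big),\qquad \ell=\log^*\frac{\log(T/Q)}{\log(2+S/Q)}$$
(Theorem 4.1). For large $Q/k$, regret $O(\sqrt{kQ})$ therefore requires $2+S/Q\ge (T/Q)^{\Omega(1)}$. For fixed $Q$ and $T\to\infty$, any algorithm with $T^{o(1)}$ switches has regret linear in $Q$. A second attack shows that the loss is multiplicative for gap-dependent bounds too: over long horizons, the regret is $\Omega(\log^*T\cdot k\log Q/\Delta)$ (Theorem 4.3).

On the positive side, we give an algorithm that switches at most once per click and does not know $Q$. Its regret is simultaneously $O(\sqrt{kQ\log^*T})$ and $O(\log^*T\sum_{a\neq a^\star}\log Q/\Delta(a))$ (Theorem 3.1). It assumes an oblivious adversary and qualities bounded away from zero. Dropping either assumption forces regret $\Omega(\min\{Q,T/S\})$ (Proposition 4.8).

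**Related work.** Our results touch three lines of work.

- *Bandits with limited switching.* Stochastic bandits need few switches [CDS13, SX19]. Adversarial bandits have regret $\tilde\Theta(T\sqrt{k/S})$ with $S$ switches [DDKP14, AT18]; see [Gan26] for sharper logarithms under switching costs. Placed on $O(Q)$ consecutive rounds, these lower bounds give nothing beyond $\sqrt{kQ}$ once $S\ge Q$. The gap-dependent algorithms of [RSC21, AAKL22] need a fixed additive gap in every round, which scaling destroys.
- *Hiding ranks.* Gravin, Sun, and Tang [GST22] construct random sets of tower-sized integers whose subsets reveal almost nothing about their ranks, and show that tower size is necessary. We need an online form of this property. We obtain it from a variant of the common-prefix construction that Bun, Nissim, Stemmer, and Vadhan [BNSV15] use for private interior points.
- *Stable selection.* Our algorithm selects a time threshold that does not depend on the observations next to it. The recursion on prefix lengths comes from private interior-point algorithms [BNSV15, CLNSS23], and the selection step is an exponential mechanism [MT07]. The algorithm of [CLNSS23] uses $\tilde O(\log^*T)$ points. We need less than privacy and use $O(\log^*T)$.

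Finally, we turn pairwise comparisons into regret bounds by self-play, as is done for dueling bandits [AKJ14, ZS21, SG22].

## 2 Model

There are $k\ge2$ arms and $T$ rounds, and we fix a number $Q\in[2,T]$. An *input* is chosen before play and consists of:

- qualities $\theta(a)\in[1/2,1]$, with $\theta(a^\star)=1$ for a best arm $a^\star$;
- scalings $q^t\in[0,1]$ with $\sum_tq^t\le Q$;
- distributions of independent rewards $r^t(a)\in[0,1]$ with means $q^t\theta(a)$.

In round $t$ the learner selects an arm $a^t$ and observes only $r^t(a^t)$. Every such input is allowed in [LMP20], so our lower bounds hold in their model.

**Regret.** With $\Delta(a)=1-\theta(a)$, the pseudo-regret is $\mathsf{Reg}=\mathbf E\sum_tq^t\Delta(a^t)$. A *switch* is a round with $a^t\ne a^{t-1}$. An algorithm has *budget* $S$ if it makes at most $S$ switches in expectation on every input.

We write $\log$ for the binary logarithm, and $\log^*x$ for the number of times it must be applied to $x$ to reach a value at most $1$. The letters $c,C$ denote positive absolute constants that may change from line to line. Other notation is local to each section.

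## 3 An algorithm that switches only after clicks

### 3.1 Comparing arms by inspection

After each round, the algorithm declares a *click* with probability half the observed reward. Arm $a$ thus clicks with probability $\theta(a)q^t/2$.

To compare two arms, we choose one of them at random after every click. The worse arm waits longer for its clicks, so it is more likely to be in play at a fixed inspection time. The difficulty is that we learn where the clicks are only by observing them, and an inspection time taken directly from an observed click is useless. We therefore choose it in hindsight, by a rule $\mathsf{Cut}$ constructed in Section 3.2.

A *cut* is a half-integer. Set $n=\log^*T+1$ and $m=12n+1$. Let $\pi(s)\propto s^{-3}$ on the positive integers; its mean is less than $2$.

> **Algorithm 1: Inspection with Tsallis-INF**
>
> For $i=1,2,\dots$: obtain the distribution $p_i$ from Tsallis-INF [ZS21], draw $a_i,b_i\sim p_i$ independently, run $Y=\mathsf{Compare}(a_i,b_i)$, and report loss $(1-Y)/2$ for arm $a_i$.
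>
> $\mathsf{Compare}(a,b)$, started after round $x_0$:
>
> 1. At the start and after every click, draw a fair sign. Until the next click, play $a$ if the sign is $+1$ and $b$ otherwise. Let $\xi(t)$ be the sign in force in round $t$.
> 2. Run $m+1$ *stages*. Each lasts for an independent $\pi$-distributed number of clicks. Let $x_j$ be the last round of stage $j$.
> 3. Draw $z=\mathsf{Cut}(\{x_1,\dots,x_m\})$. If $x_{j-1}<z<x_j$ for some $j\le m+1$, return $Y=\frac12\big(\xi(x_{j-1}+1)-\xi(z+\frac12)\big)$.
> 4. If there is no such $j$, or the horizon ends first, return $Y=0$.

**Theorem 3.1.** *Algorithm 1 has budget $Q/2$ and regret $O(\min\{Q,\sqrt{kQ\log^*T}\})$. If the best arm is unique, its regret is also*
$$O\Big(\log^*T\sum_{a\ne a^\star}\frac{\log Q}{\Delta(a)}\Big).$$

The proof uses three lemmas. The first says that the cut often falls between two points that the rule was not shown.

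**Lemma 3.2.** *There is a randomized map $\mathsf{Cut}$ from $m$-subsets of $[T]$ to cuts such that every $X=\{x_1<\dots<x_{m+2}\}\subseteq[T]$ satisfies*
$$\sum_{j=1}^{m+1}\Pr\big[x_j<\mathsf{Cut}(X\setminus\{x_j,x_{j+1}\})<x_{j+1}\big]\ge c .$$

**Lemma 3.3.** *If $\sum_{t>x_0}q^t\ge16(m+3)$, then $\mathsf{Compare}(a^\star,b)$ satisfies $\mathbf E Y\ge c\,\Delta(b)$.*

**Lemma 3.4** ([ZS21, Theorem 1]). *Against an adaptive adversary with losses in $[0,1]$, the pseudo-regret $\bar R_N$ of Tsallis-INF after $N$ steps is $O(\sqrt{kN})$. Suppose also that $\bar R_N\ge\sum_{i\le N}\mathbf E\,d(a_i)$ for some $d\in[0,1]^k$ whose only zero entry is at $a^\star$. Then $\bar R_N=O(\sum_{a\ne a^\star}\log(2N)/d(a))$.*

*Proof of Theorem 3.1.* Every switch follows a click, and the expected number of clicks is at most $Q/2$.

Call a comparison *early* if the hypothesis of Lemma 3.3 holds when it starts. The remaining comparisons contribute regret $O(m)$ in total. For the analysis, replace them by an infinite sequence of fictitious comparisons that return a sign with mean $\theta(a)-\theta(b)$. The early comparisons are unaffected.

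Regard $b_i$ as part of the adversary's randomness, so that the loss of arm $a$ in step $i$ is determined by $\mathsf{Compare}(a,b_i)$. Exchanging the two arguments negates $Y$ in distribution, so the expected loss of $a_i$ is $1/2$. By Lemma 3.3, the expected loss of $a^\star$ is at most $1/2-c\,\mathbf E\Delta(b_i)$. Since $a_i$ and $b_i$ have the same law,
$$\bar R_N\ge c\sum_{i\le N}\mathbf E\Delta(a_i). \tag{1}$$

Round $t$ produces a click with probability at least $q^t/4$. Given the past and the two arms, a comparison therefore consumes expected scaling at most $8(m+1)$.

Take $N=\lceil Q/m\rceil$. Comparison $N+1$ starts only after $Q$ clicks, which has probability at most $e^{-Q/6}$ by a Chernoff bound. Hence
$$\mathsf{Reg}\le Cm\Big(1+\sum_{i\le N}\mathbf E\Delta(a_i)\Big)+Qe^{-Q/6}.$$
Both bounds follow from (1) and Lemma 3.4. When $Q<m$, the first follows instead from $\mathsf{Reg}\le Q$. ∎

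### 3.2 Selecting the cut

*Proof of Lemma 3.2.* For integers $u,v\ge0$, let $\delta(u,v)$ be the least $h\ge0$ with $\lfloor u/2^h\rfloor=\lfloor v/2^h\rfloor$. This is the height of the smallest dyadic interval containing $u$ and $v$.

**Schemes.** A *chain* on a set $X\subseteq[T]$ starts from $J_0=[T]$ and $f_0(t)=t$, and takes $h\le n$ steps. Step $j=0,\dots,h-1$ chooses a *pivot* $v_j\in X\cap J_j$, lets $J_{j+1}$ be the part of $J_j$ strictly to the left or strictly to the right of $v_j$, and sets
$$f_{j+1}(t)=\delta\big(f_j(t),f_j(v_j)\big),\qquad t\in J_{j+1}.$$
Each $f_j$ is monotone. A step turns an upper bound $D$ on its values into $\lfloor\log D\rfloor+1$, so $f_n$ takes values in $\{0,1,2\}$.

For $p,p'\in J_j$, let $U_j(p,p')$ be the preimage under $f_j$ of the smallest dyadic interval containing $f_j(p)$ and $f_j(p')$. It is an interval of rounds.

A *scheme* on $X$ consists of a chain, optionally two *anchors* $p,p'\in X\cap J_h$, and a set $Z$ of cuts. The cuts are chosen among at most $2n+4$ candidates:

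- the two ends of each $U_j(p,p')$ with $j\le h$, if there are anchors;
- the places where $f_n$ changes value, if $h=n$.

Pivots and anchors are called *marked*. We require a marked point between any two cuts of $Z$.

A chain is determined by its set of pivots and its sequence of left and right choices. So a set with at most $m+2$ points has at most $3^{m+2}$ chains, and at most $2^{C_1n}$ schemes for an absolute constant $C_1$.

The *depth* $d_X(z)$ is the largest $d$ such that the $d$ nearest points of $X$ on each side of $z$ exist and are unmarked. The *score* of the scheme is $\sigma_X=\sum_{z\in Z}d_X(z)$. No point is counted for two cuts, so $\sigma_X\le|X|/2$.

**Every set of $m+2=12n+3$ points has a scheme of score at least $n$.** Read $X$ from left to right as $5n$ points, $p_1$, $n$ points, $p_2$, $n$ points, $p_3$, and $5n$ points. We build a chain that keeps $p_1,p_3\in J_j$ and $f_j(p_1)\ne f_j(p_3)$.

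At step $j<n$, the values $f_j(p_1)$ and $f_j(p_3)$ lie in different halves of their smallest common dyadic interval, and $f_j(p_2)$ lies in one of those halves. Thus $U=U_j(p_1,p_3)$ equals $U_j(p_1,p_2)$ or $U_j(p_2,p_3)$. Suppose it is the former; otherwise exchange left and right in this step. Let $z_j$ be the cut at the right end of $U$, and let $e_j$ count the points of $X\cap J_j$ to its right.

If $e_j\ge n$, stop and take anchors $p_1,p_2$ and $Z=\{z_j\}$. Since $z_j>p_3$ and all pivots lie outside $J_j$, this cut has depth at least $n$.

If $e_j<n$, let $v_j$ be the $(2e_j+1)$-st point of $X\cap J_j$ from the right, and keep the part to its left. We reach step $j$ only if $\sum_{i<j}e_i<n$. So fewer than $5n$ points have now been removed, and $p_3<v_j<z_j$. Hence $f_j(v_j)$ lies in the same half as $f_j(p_3)$, which gives $f_{j+1}(p_3)<f_{j+1}(p_1)$. Moreover, the removed part contains $e_j$ unmarked points on each side of $z_j$.

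If now $\sum_{i\le j}e_i\ge n$, stop and take anchors $p_1,p_3$ and $Z=\{z_i:i\le j,\ e_i\ge1\}$. These cuts are separated by pivots, and the score is at least $\sum_{i\le j} e_i\ge n$. Otherwise continue.

If $n$ steps pass without stopping, fewer than $3n$ points have been removed. Take no anchors, and take one cut between $p_1$ and $p_3$ at which $f_n$ changes. Its depth is at least $n$.

**The rule.** Let $\lambda=2^{2C_1}$. Given an $m$-set $X'$, draw a scheme with probability $\lambda^{\sigma_{X'}}/W(X')$, where $W(X')$ is the normalizing sum. Output each $z\in Z$ with probability $(d_{X'}(z)+1)/m$, and an arbitrary cut with the remaining probability. This is possible because $m/2+2n+4\le m$.

Now fix $X$ of size $m+2$. A scheme on $X'\subset X$ is also a scheme on $X$, with no smaller score, so $W(X')\le W(X)$.

Conversely, take a scheme on $X$ and a cut $z\in Z$ with $d_X(z)\ge1$. Delete the two points next to $z$. The scheme remains valid, the depth of $z$ drops by one, and the other depths do not change. The sum in the lemma is therefore at least
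$$\sum_{\text{schemes on }X}\ \sum_{z\in Z}\frac{\lambda^{\sigma_X-1}}{W(X)}\cdot\frac{d_X(z)}m=\frac1{\lambda m}\sum_{\text{schemes on }X}\frac{\lambda^{\sigma_X}}{W(X)}\,\sigma_X .$$
Schemes of score at most $n/2$ have total weight at most $2^{C_1n}\lambda^{n/2}=\lambda^n$. The scheme constructed above has at least this weight by itself. So the last sum is at least $n/4$, which proves the lemma. ∎

### 3.3 The bias of a comparison

*Proof of Lemma 3.3.* Write $\Delta=\Delta(b)$. We use matrices indexed by $\{0,\dots,T\}$, with inequalities understood entrywise.

Let $A(u,v)$ be the probability that $a^\star$, played from round $u+1$, first clicks in round $v$. Define $B$ likewise for $b$. Then $M=(A+B)/2$ describes one click of the comparison, and $K=\sum_s\pi(s)M^s$ describes one stage.

Clicks of $b$ can be generated by discarding each click of $a^\star$ with probability $\Delta$. Hence $B=(1-\Delta)A+\Delta AB$. Iterating this identity shows that $B$ is a polynomial in the nilpotent matrix $A$, so $A$ and $B$ commute.

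**Two consecutive clicks.** Fix a cut $z$, and let $\Pi$ be the diagonal indicator matrix of $\{t<z\}$. For an upper triangular matrix $G$, put $G_z=\Pi G-G\Pi$. Then
$$G_z(u,v)=G(u,v)\mathbf 1[u<z<v],\qquad (GG')_z=G_zG'+GG'_z .$$
Since $\Delta AB=\Delta BA=B-(1-\Delta)A$, we have
$$D:=A\Pi B-B\Pi A=\Delta\,AB_zA\ \ge 0 .$$
From $B\ge A/2$ we get $M_z\le\frac32B_z$. From $B\le A+AB$ we get $M\le A(I+M)=(I+M)A$. Therefore
$$\Delta\,MM_zM\le\tfrac32(I+M)D(I+M). \tag{2}$$

**One stage.** Consider a stage that starts after round $u$, with signs $\xi_1,\dots,\xi_s$ and clicks $t_1<\dots<t_s=v$. If $u<z<v$, the output at $z$ equals the telescoping sum
$$\sum_{j=1}^{s-1}\tfrac12(\xi_j-\xi_{j+1})\mathbf 1[t_j<z].$$
The expectation of this sum times $\mathbf 1[t_s=v]$ is $\frac14H_s(u,v)$, where $H_s=\sum_{i+j=s-2}M^iDM^j$. Put $H^z=\frac14\sum_s\pi(s)H_s$. Its entries vanish unless $u<z<v$.

Let $\pi^{*3}$ be the threefold convolution of $\pi$. The product rule and (2) give
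$$\Delta\,KK_zK\le\Delta\sum_{s\ge3}\pi^{*3}(s)\sum_{i+j=s-3}M^i(MM_zM)M^j\le\tfrac32\sum_{s\ge3}\pi^{*3}(s)\,(H_{s-1}+2H_s+H_{s+1}).$$
One of three numbers summing to $s$ is at least $s/3$, so $\pi^{*3}(s)\le81\pi(s)$. Also $\pi(s)\le8\pi(s\pm1)$. We conclude that
$$H^z\ge c\,\Delta\,KK_zK. \tag{3}$$
In words, the bias is at least $c\Delta$ times the weight of inserting two more stage ends, one on each side of $z$.

**The whole comparison.** The cut depends only on the stage ends and on fresh randomness. Hence
$$\mathbf EY=\sum_{x_1<\dots<x_{m+1}}\sum_z\Pr[\mathsf{Cut}(\{x_1,\dots,x_m\})=z]\sum_{j=1}^{m+1}H^z(x_{j-1},x_j)\prod_{i\ne j}K(x_{i-1},x_i).$$
Substituting (3) turns this into a sum over runs of $m+3$ stages. The coefficient of each run is $c\Delta$ times the sum in Lemma 3.2, applied to its first $m+2$ stage ends. Thus
$$\mathbf EY\ge c\,\Delta\,\Pr[m+3\text{ stages finish by round }T].$$
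These stages consume expected scaling at most $8(m+3)$. By Markov's inequality, they finish with probability at least $1/2$. ∎

**Remark 3.5.** The assumption $\theta(a)\ge1/2$ was used only to compare $B$ with $A$ and to bound the scaling consumed per click. Any fixed positive lower bound works with the same algorithm and different constants.

## 4 Attacks against algorithms with few switches

In this section the learner may know $k,T,Q,S$, and $C_0$ is a sufficiently large absolute constant.

**Theorem 4.1.** *Suppose that $\ell=\log^*\frac{\log(T/Q)}{\log(2+S/Q)}\ge C_0$. Every algorithm with budget $S$ has regret at least $c\min\{Q,\sqrt{kQ\ell}\}$ on some input.*

Together with Theorem 3.1, this determines the minimax regret.

**Corollary 4.2.** *If $T$ is large, $S\ge Q$, and $\ell\ge\frac12\log^*T$, then the minimax regret with budget $S$ is $\Theta(\min\{Q,\sqrt{kQ\log^*T}\})$. This covers $S=Q\le T/\log T$. It also covers $Q\le\sqrt T$ with $Q\le S\le Q\,2^{\sqrt{\log T}}$.*

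**Theorem 4.3.** *Let $\ell'=\log^*\frac{\log T}{\log(2+S)}-\log^*Q$. Suppose that $C_0\le\ell'\le Q$ and $0<\Delta\le1/4$. For every algorithm with budget $S$, there is an input with a unique best arm and all other gaps in $[\Delta,4\Delta]$ on which*
$$\mathsf{Reg}\ge c\,\frac{k\ell'}{\Delta}\log\Big(1+\frac{Q\Delta^2}{k\ell'}\Big).$$

This matches the gap-dependent bound of Theorem 3.1 when $(k\log^*T/\Delta^2)^2\le Q\le S\le2^{\sqrt{\log T}}$ and $\log^*Q\le\frac12\log^*T$.

### 4.1 Hiding the clock

Both attacks use $N=mh$ *tickets*, divided into $m$ consecutive *bursts* of $h\ge2$ tickets. Here $h\le Q$ and $m=\lfloor Q/h\rfloor$, so $Q/2\le N\le Q$. Independently in each burst, the first $L$ tickets are *live*, where
$$\Pr[L=l]=\frac{(h-l)^2}{Z}\quad(0\le l<h),\qquad Z=\sum_{u=1}^hu^2\in[h^3/3,\,h^3].$$
We have $\mathbf EL=h(h-1)/(4h+2)\ge h/10$. An independent, strictly increasing random *schedule* $g$ places ticket $i$ in round $g(i)$.

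Fix $0<\epsilon\le1/8$. Let $\mu(1)=1/4+\epsilon$ and $\mu(a)=1/4$ for $a\ne1$. For $a\neq1$, obtain $\mu^a$ from $\mu$ by raising coordinate $a$ by $2\epsilon$. Live tickets give Bernoulli rewards with mean vector $\mu$, or $\mu^a$ in the alternative. All other rounds give zero.

Every realization is an input: take $q^t$ to be the largest mean on live tickets and zero elsewhere. It therefore suffices to bound the average regret.

Let $W$ count the rewards received, and let $W_1$ count those from arm $1$. The regret is at least $\epsilon\,\mathbf E[W-W_1]$ under $\mu$, and at least $\epsilon\,\mathbf E[W_1]$ under $\mu^a$. Each burst yields at least $h/40$ rewards in expectation.

**Lemma 4.4.** *Let $P,P'$ be laws under which $0\le W_1\le W\le N$, with $\mathbf E_PW\ge N/40$. Then*
$$\max\{\mathbf E_P[W-W_1],\ \mathbf E_{P'}[W_1]\}\ge cNe^{-C\,\mathrm{KL}(P\|P')}.$$

*Proof.* If $\mathbf E_P[W-W_1]\le N/80$, the event $F=\{W_1\ge N/160\}$ has $P(F)\ge1/160$. Data processing gives $\mathrm{KL}(P\|P')\ge P(F)\ln(1/P'(F))-\ln2$. This bounds $P'(F)$ from below as required. ∎

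We next show that the number of rewards in a burst is worth only a constant number of samples. A *plan* $\mathbf a=(a_1,\dots,a_h)$ plays $a_1$ until the first reward, then $a_2$ until the second, and so on. Let $P^{\mathbf a}_\mu(j)$ be the probability that it collects exactly $j$ rewards in one burst.

**Lemma 4.5.** *If arm $a\ne1$ occurs $n_a$ times in the plan, then*
$$\sum_{j=0}^{h-1}\frac{\big(P^{\mathbf a}_\mu(j)-P^{\mathbf a}_{\mu^a}(j)\big)^2}{P^{\mathbf a}_{\mu^a}(j)}\le C\epsilon^2\,\frac{n_a}h .$$

*Proof.* Let $G_u$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $\mu(a_u)$, and let $\tau_j=G_1+\dots+G_j$. Since $\Pr[G_{j+1}>i]=\Pr[G_{j+1}=i+1]/\mu(a_{j+1})$,
$$P^{\mathbf a}_\mu(j)=\Pr[\tau_j\le L<\tau_{j+1}]=\frac{F}{Z\mu(a_{j+1})},\qquad F=\mathbf EV^2,\quad V=(h+1-\tau_{j+1})_+ .$$
Use primes for the same quantities under $\mu^a$. Generate successes under $\mu$ by thinning those under $\mu^a$. This gives $\tau_{j+1}=\tau'_{j+1}+U$, where $U\ge0$ is independent of $\tau'_{j+1}$ and $\mathbf EU\le32\epsilon n_a$. Hence
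$$0\le F'-F\le2\,\mathbf EV'\,\mathbf EU\le64\,\epsilon n_a\sqrt{F'} .$$
As $F'\le h^2$, the $j$-th summand is at most $C\epsilon^2\big(n_a^2+h^2\mathbf 1[a_{j+1}=a]\big)/Z$. Sum over $j$, using $Z\ge h^3/3$ and $n_a\le h$. ∎

**Lifting a schedule.** The schedule must conceal how many tickets passed between two rewards. Let $g^-:[N]\to[D]$ be strictly increasing, and let $b$ be a positive integer. Identify the strings in $\{0,\dots,b\}^{2D}$, in lexicographic order, with $[(b+1)^{2D}]$.

Draw a secret string $y$ with independent digits uniform on $\{1,\dots,b\}$. The *lift* of $g^-$ with base $b$ assigns to ticket $i$ the string $g(i)$ that

- agrees with $y$ before position $2g^-(i)$;
- is one less than $y$ at that position;
- has fresh digits, uniform on $\{1,\dots,b\}$, after that position.

The lift is strictly increasing. With $\kappa=4\log(b+1)$, its range $D'=(b+1)^{2D}$ satisfies $\kappa D'\le2^{\kappa D}$. Thus
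$$\log^*(\kappa D')\le1+\log^*(\kappa D). \tag{4}$$

**Lemma 4.6.** *There is an online randomized simulator whose $u$-th output uses only its first $u-1$ inputs, with the following property. For any $i_1<\dots<i_j$, its first $j$ outputs on inputs $g^-(i_1),\dots,g^-(i_{j-1})$ are within total variation $j/b$ of $(g(i_1),\dots,g(i_j))$.*

*Proof.* Condition on $g^-$ and $g(i_1),\dots,g(i_{u-1})$. Let $p=2g^-(i_{u-1})$, with $p=0$ if $u=1$. The first $p$ digits of $g(i_u)$ are those of $g(i_{u-1})$, with digit $p$ increased by one. The remaining digits are independent and uniform on $\{1,\dots,b\}$, except that one is uniform on $\{0,\dots,b-1\}$.

The simulator ignores this exception, at a cost of $1/b$ per output. To define it on arbitrary inputs, cap its digits at $b$. ∎

Composing $h$ lifts gives a simulator whose $u$-th output uses only its first $u-h$ inputs. In particular, its first $h$ outputs need no input. The errors add.

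**Switches between rewards.** Fix a deterministic learner. A *pattern* is a set $I\subseteq[N]$ that omits the last ticket of every burst. Write $I^+=I\cup\{N\}=\{i_1<\dots<i_{j+1}\}$ and $i_0=0$.

The *run* of $(I,g)$ is the learner's play when it is rewarded exactly in the rounds $g(I)$. Call $(I,g)$ *bad* if, for some $u$, this run uses two different arms on the tickets $i_{u-1}<i\le i_u$.

Let $w_\mu(I,\gamma)$ be the probability that exactly the tickets in $I$ are rewarded when each ticket $i$ is played with arm $\gamma_i$. Given $g$, the learner sees pattern $I$ with probability $w_\mu(I,\gamma)$, where $\gamma$ lists the arms in the run of $(I,g)$. We have
$$16^{-N}\le w_\mu,\ w_{\mu^a}\le1,\qquad\sum_{a\ne1}|w_{\mu^a}-w_\mu|\le2\epsilon N. \tag{5}$$
For the lower bound, each burst has $L=h-1$ with probability at least $h^{-3}\ge4^{-h}$, and each Bernoulli outcome has probability at least $1/4$. For the last bound, $w$ is a mixture of products with at most one factor per ticket, and each factor changes for at most one $a$.

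**Lemma 4.7.** *Let $g$ be a lift whose base $b$ is a perfect square. If the learner makes $\bar S$ switches in expectation under $\mu$, then*
$$\sum_I\Pr_g[(I,g)\text{ is bad}]\le\frac{16^N(1+\bar S)}{\sqrt b}.$$

*Proof.* Fix $I$ and $u$, and condition as in the proof of Lemma 4.6. All $g(i)$ with $i>i_{u-1}$ begin with $y_1\dots y_{p+1}$. The first $p$ of these digits are known, and $y_{p+1}$ is uniform. So these tickets all lie in a single interval, chosen uniformly among $b$ disjoint intervals that follow the last reward.

The conditioning determines how the learner would continue without further rewards. Call an interval *mixed* if this continuation switches inside it. The run of $(I,g)$ follows the continuation through round $g(i_u)$, so badness at $u$ requires the chosen interval to be mixed.

With probability at most $1/\sqrt b$, the chosen interval is among the first $\sqrt b$ mixed intervals. If it is a later mixed interval, the run makes at least $\sqrt b$ switches. Summed over $I$ and $u$, the first possibility contributes at most $N2^N/\sqrt b\le 16^N/\sqrt b$. For the second, (5) gives
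$$\bar S\ge16^{-N}\sqrt b\,\sum_I\Pr_g[\text{the run of }(I,g)\text{ makes at least }\sqrt b\text{ switches}].\qquad\blacksquare$$

For a list of rounds $o=(o_1,o_2,\dots)$, let $a_u(o)$ be the arm played in round $o_u$ after rewards in exactly the rounds $o_1,\dots,o_{u-1}$. Set $a_u(o)=1$ if $o_1,\dots,o_u$ is not increasing. Let $\gamma(I,o)$ assign arm $a_u(o)$ to the tickets $i_{u-1}<i\le i_u$. If $(I,g)$ is not bad and $g(I^+)=o$, then the run uses exactly the arms $\gamma(I,o)$.

### 4.2 Burst attack

*Proof of Theorem 4.1.* Take $h=\lfloor\min\{\ell/3,Q\}\rfloor$. For a large integer constant $C_2$, set
$$b_0=2^{C_2h},\qquad b=b_0^2\lceil1+S/m\rceil^2 .$$
Schedule one burst by lifting the identity map on $[h]$ a total of $h$ times. Use base $b_0$ for the first $h-1$ lifts and base $b$ for the last. Give each burst its own time slot and an independent copy of this schedule.

**The slots fit.** Let $D^-$ and $D$ be the ranges before and after the last lift. Then $\log D\le ChD^-\log(2+S/Q)$. By (4), $\log^*(ChD^-)\le2h+O(1)<\ell$, once $C_0$ is large in terms of $C_2$. So $D\le T/Q\le T/m$.

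**Information in one slot.** Condition on the learner's random seed and the history before a slot. We apply Section 4.1 to this slot alone, with $h$ tickets. Let $\bar S$ be the conditional expected number of switches inside it under $\mu$.

In addition to the rewarded rounds, reveal the round of the last ticket. The observation is then $o=g(I^+)$. Let $R(o)$ and $R^a(o)$ be its probabilities under $\mu$ and $\mu^a$.

Let $\nu(o)$ be the probability that the output of the composed simulator begins with $o$. No input is needed, since $o$ has length at most $h$. For $o$ of length $j+1$, define
$$\tilde R(o)=\nu(o)\sum_{|I|=j}w_\mu(I,\gamma(I,o)),$$
and define $\tilde R^a$ likewise. The sum equals $P_\mu^{\mathbf a}(j)$ for any plan beginning with $a_1(o),\dots,a_{j+1}(o)$. Average Lemma 4.5 over the plan given by all $h$ simulator outputs. Since $\sum_an_a\le h$,
$$\sum_{a\ne1}\sum_o\frac{(\tilde R(o)-\tilde R^a(o))^2}{\tilde R^a(o)}\le C\epsilon^2. \tag{6}$$

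We must transfer (6) to $R$ with an error that is also of order $\epsilon^2$. Put
$$e(o)=\sum_{|I|=j}\Big(2\Pr[g(I^+)=o,\ (I,g)\text{ bad}]+\big|\Pr[g(I^+)=o]-\nu(o)\big|\Big).$$
Lemmas 4.6 and 4.7 give
$$\sum_oe(o)\le C^h\Big(\frac{1+\bar S}{\sqrt b}+\frac1{b_0}\Big). \tag{7}$$
The difference $R(o)-\tilde R(o)$ is a linear combination of terms $w_\mu(I,\gamma)$ whose coefficients have absolute sum at most $e(o)$. The same coefficients, applied to $w_{\mu^a}$, give $R^a(o)-\tilde R^a(o)$. Fix $o$ and suppress it from the notation.

*Case 1: $\nu\ge2\cdot16^he$.* By (5), $\tilde R^a\ge2e$, so $R^a\ge\tilde R^a/2\ge e$. Also by (5), $R-R^a=\tilde R-\tilde R^a+\zeta_a$ with $\sum_a|\zeta_a|\le2\epsilon he$. Hence
$$\sum_a\frac{(R-R^a)^2}{R^a}\le4\sum_a\frac{(\tilde R-\tilde R^a)^2}{\tilde R^a}+8\epsilon^2h^2e .$$

*Case 2: $\nu<2\cdot16^he$.* The probability $R$ is a nonnegative combination of terms $w_\mu$, with total coefficient
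$$\omega=\sum_{|I|=j}\Pr[g(I^+)=o]\le2^h\nu+e\le C^he .$$
The same coefficients give $R^a$. By (5),
$$\sum_a\frac{(R-R^a)^2}{R^a}\le4\epsilon^2h^216^h\omega\le C^h\epsilon^2e .$$

Combine the two cases with (6) and (7), and use $\mathrm{KL}\le\chi^2$:
$$\sum_{a\ne1}\mathrm{KL}(R\|R^a)\le C\epsilon^2+C^h\epsilon^2\Big(\frac{1+\bar S}{\sqrt b}+\frac1{b_0}\Big).$$
The constant $C$ here does not depend on $C_2$.

**Summing over slots.** The expectations of $\bar S$ sum to at most $S$, and $(m+S)/\sqrt b\le m/b_0$. Choose $C_2$ so that $b_0\ge C^h$. By the chain rule, the divergences from the law of the full history under $\mu$ to those under the $\mu^a$ sum to at most $C\epsilon^2m$. Some $a\ne1$ therefore has divergence at most $C\epsilon^2m/k$.

Take $\epsilon=\min\{1/8,\sqrt{k/m}\}$. By Lemma 4.4, the regret under $\mu$ or under $\mu^a$ is at least
$$c\,\epsilon N\ge c\min\{N,\sqrt{kNh}\}\ge c\min\{Q,\sqrt{kQ\ell}\}.\qquad\blacksquare$$

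### 4.3 Delayed burst attack

The previous attack limits the total information in a burst. A learner who already suspects which arm is best can do better: it can wait on that arm for an unusually long burst, and test another arm just as the burst must end. To prevent this, we lift the whole schedule $h$ more times. The learner then finds out about the end of a burst only $h$ rewards later.

*Proof of Theorem 4.3.* Take $\epsilon=\Delta/2$, so that all nonzero gaps under $\mu$ and $\mu^a$ lie in $[\Delta,4\Delta]$. Let $h=\lfloor\ell'/3\rfloor$. For a large integer constant $C_3$, set $b_0=2^{C_3N}$ and $b=b_0^2\lceil1+S\rceil^2$.

Concatenate $m$ independent slots as before, each built with $h$ lifts of base $b_0$. Lift the resulting schedule of all $N$ tickets $h-1$ times with base $b_0$, and once with base $b$.

If $D^-$ is the range before the last lift, the final range has logarithm at most $CND^-\log(2+S)$. Concatenation adds at most one to the iterated logarithm in (4). So $\log^*(CND^-)\le2h+\log^*Q+O(1)$, and the schedule fits in $T$ rounds.

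**An ideal game.** We simulate $g(i_1),g(i_2),\dots$ from the burst numbers of $i_1,i_2,\dots$ alone. Keep an independent input-free simulator for each slot. On reading a burst number, take the next output of that slot's simulator, shift it into the slot, and pass it to the simulators of the last $h$ lifts. The $u$-th output uses only the first $u-h$ burst numbers. For each fixed list of tickets, the total variation error is at most $2hN/b_0$.

Fix the learner's seed. In the *ideal game*, the simulator is fed the burst numbers of the rewarded tickets and produces $o_1,o_2,\dots$. Arm $a_u(o)$ is played on all tickets after reward $u-1$, up to and including reward $u$.

The probability of pattern $I$ and outputs $o=(o_1,\dots,o_{|I|+1})$ is $\nu_I(o)\,w_\mu(I,\gamma(I,o))$, where $\nu_I$ is the simulator's law for the tickets $I^+$. In the real game, the same formula holds with $\Pr[g(I^+)=o]$ in place of $\nu_I(o)$, except for the contribution of bad pairs. In both games, the rewarded arms are $a_1(o),\dots,a_{|I|}(o)$.

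Apply Lemma 4.7, sum the simulation error over patterns, and average over the seed. The real and ideal laws of $(W,W_1)$ are then within total variation $\eta\le C^N/b_0$. Badness does not depend on the means, so the same bound holds under every $\mu^a$.

**Information in the ideal game.** Reveal the learner's seed and the simulator's random bits. The remaining observations are the numbers of rewards in the bursts, and these determine $(W,W_1)$.

Suppose a burst starts after $J$ rewards. The outputs $o_1,\dots,o_{J+h}$ are already determined, so the burst is played with the plan $(a_{J+1}(o),\dots,a_{J+h}(o))$. Say that the indices $J<u\le J+h$ are *planned* in this burst. Let $P$ and $P^a$ be the ideal laws under $\mu$ and $\mu^a$. Lemma 4.5 and the chain rule give
$$\sum_{a\ne1}\mathrm{KL}(P\|P^a)\le\frac{C\epsilon^2}h\,\mathbf E_P\sum_{\text{bursts}}\#\{\text{planned }u:a_u(o)\ne1\}.$$

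When $u$ is first planned, $a_u(o)$ is known. The bursts in which $u$ is planned yield fewer than $2h$ rewards in total, and each yields at least $h/40$ in conditional expectation. By Wald's inequality, their conditional expected number is at most $80$. Only indices $u\le W+h$ are ever planned. So the expectation above is at most $80(\mathbf E_P[W-W_1]+h)$.

Choose $a\ne1$ with the smallest divergence, and let
$$\rho=\epsilon\max\{\mathbf E_P[W-W_1],\ \mathbf E_{P^a}[W_1]\}.$$
Then $\mathrm{KL}(P\|P^a)\le C\epsilon\rho/(kh)+C$, and Lemma 4.4 gives $\rho\ge c\,\epsilon Ne^{-C\epsilon\rho/(kh)}$. For $x,v\ge0$, the inequality $xe^x\ge v$ implies $x\ge\frac12\ln(1+v)$. Hence
$$\rho\ge c\,\frac{kh}\epsilon\log\Big(1+\frac{\epsilon^2N}{kh}\Big).$$

In particular $\rho\ge c\epsilon$, with $c$ independent of $C_3$. The real regret under $\mu$ or $\mu^a$ is at least $\rho-\epsilon N\eta$. This is at least $\rho/2$ when $C_3$ is large. ∎

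### 4.4 Discussion on the assumptions

The model of [LMP20] also allows arms of quality zero, and an adaptive adversary who sees the history and the learner's distribution $p^t$. Either one rules out a result like Theorem 3.1.

**Proposition 4.8.** *Let $k=2$, $S\ge1$, and $L=\lfloor\min\{Q,T/(64S)\}\rfloor$. If inputs may have $\theta(a)=0$, or if the adversary may be adaptive, then every algorithm with budget $S$ has worst-case regret $\Omega(L)$.*

*Proof.* Assume $L\ge1$. For the first case, run the learner with $q^t\equiv0$. Among $\lfloor T/L\rfloor\ge2S$ disjoint intervals of length $L$, one contains no switch with probability at least $1/2$. Some arm is held throughout that interval with probability at least $1/4$. Give this arm quality zero, and set $q^t=1$ on the interval only. On that event the learner sees only zeros, behaves as before, and loses $L$.

For the second case, take $\theta=(1,\frac12)$ or $\theta=(\frac12,1)$, with Bernoulli rewards. Call round $t\ge2$ *calm* if $p^t(a^{t-1})\ge1-16S/T$. Set $q^t=1/(2\theta(a^{t-1}))$ in the first $L$ calm rounds, and $q^t=0$ otherwise. The two instances can be coupled to agree until the learner switches in one of these rounds, which has probability at most $1/4$.

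The expected number of rounds $t\ge2$ that are not calm is at most $T/16$. So there are $L$ calm rounds with probability at least $3/4$. With probability at least $1/2$, both instances therefore have the same $L$ active rounds, played with the same arms. Each such round costs $1/2$ in one of the instances, so the two regrets sum to at least $L/4$. ∎

## 5 Conclusion

With about one switch per click, the horizon cannot be removed from the regret under adversarial scaling, and in the worst case its cost is a factor $\Theta(\sqrt{\log^*T})$. This factor matters only for astronomically long horizons. So in terms of rates, constant re-randomization is necessary for a horizon-free guarantee but gains very little against an oblivious adversary when the qualities are comparable.

Two regimes remain open. We have no algorithm that matches Theorem 4.1 for all budgets with $\ell=o(\log^*T)$. Also, our gap-dependent bounds do not match when $\log^*Q$ is close to $\log^*T$. In that regime, a learner may be able to wait on the best arm for informative moments, and the right factor could be $1+\log^*T-\log^*Q$.
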